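# Erasable Path Length in Cloud Resource Provisioning: Horizons, Prices, and Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret guarantees for provisioning with switching costs are stated in terms of the path length of the offline optimum. Comden et al. noticed on a cloud trace that this path length sometimes falls when the horizon is extended. This paper determines how far it can fall, up to absolute constants, for every norm. With one resource, it falls by at most the diameter $D$ of the action space. With two, a single new timeslot can take it from order $DT$ to zero. However, such collapses need a finely tuned switching price. At a random price, the largest possible expected fall is $\Theta(DT^{1/3})$ in the Euclidean norm and $\Theta(DT^{1/2})$ in the $\ell_1$ norm. For strongly convex costs at the worst price, the fall is bounded in the Euclidean norm but can grow like $\log T$ in $\ell_1$. All these rates follow from two dimension-free formulas in the norm's modulus of smoothness.

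**Key Words and Phrases:** online optimization; switching costs; path length; sensitivity

## 1 INTRODUCTION

A cloud provider pays both to run resources and to change their allocation. The difficulty of balancing these costs online is commonly measured by the *path length* $L$, the total distance traveled by the best allocation in hindsight. Comden, Yao, Chen, Xing and Liu [4] bound the regret of several algorithms in terms of $L$ and set stepsizes from it. They suggest shortlisting algorithms using past observed parameter values, and name the prediction of $L$ as a direction for future work.

Path length looks like a quantity that accumulates, so that its value today should be a lower bound on its value tomorrow. Yet Figure 12 of [4] shows stretches in which it declines. New demand changes which past decisions were optimal, and can cancel moves that had seemed worthwhile.

This raises a question that, to our knowledge, has not been studied: *how much of the path length observed so far can the future erase?* We answer it through the following contributions:

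1. Erasable path length is defined for the model of [4]. With one resource, as in their experiment, it never exceeds the diameter. (Sections 3 and 4.1)
2. Its worst case is determined for every norm and every degree of strong convexity. Without strong convexity, a path of length proportional to the horizon can vanish in one timeslot. (Section 4.2)
3. Its worst case at a random switching price is determined for every norm, assuming only convexity. The upper bound lets the future depend on the price, while the lower bound appends one fixed timeslot. (Section 4.3)

## 2 RELATED WORK

Path length entered regret analysis with Zinkevich [14], and [3, 4] use it in Smoothed Online Convex Optimization. Zhang et al. [13] obtain the optimal regret in terms of the comparator's path length without knowing it in advance. These works treat $L$ as a parameter and do not bound how the optimum's path length varies with the horizon.

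The closest results concern the sensitivity of optimal trajectories. For one resource, Lin et al. [8] describe the optimum by a backward sequence of projections onto intervals. Our Theorem 1 reflects that structure and is included as a baseline. In higher dimensions, Lin et al. [9, Theorem 3.1] prove that a terminal perturbation decays exponentially into the past when operational costs are strongly convex and switching costs are smooth. A norm is not differentiable at zero, so their theorem does not apply here. Theorem 2 shows that its conclusion can fail for norms, even with well-conditioned quadratic costs. Theorem 4 requires neither of their assumptions. The forecast horizon literature [2] asks the related question of when an initial decision stops depending on later data.

For quadratic tracking costs and the Euclidean norm, the offline problem is the group fused lasso [1]. Frecon et al. [5] point out that it is nonlocal, unlike its scalar version. Giacomelli and Łasica [6] bound the local variation of a solution by that of its data. Theorem 2 bounds the variation of the *difference* of two solutions, which quantifies this nonlocality.

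Our proofs borrow several general ideas. Random perturbation is a familiar way to stabilize an optimizer [7]. Pairing two slow, opposite deformations to cancel first-order terms comes from statistical mechanics [11]. Prescribing gradients first and then interpolating costs is standard in performance estimation [12].

## 3 PROBLEM FORMULATION

### 3.1 Model

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, a compact convex action space $\mathcal X$ of diameter at most $D>0$, and a starting point $x_0\in\mathcal X$. Demand $y_t$ induces an operational cost $f_t=f(\cdot,y_t)$ that is convex and Lipschitz on $\mathcal X$. In our examples, $y_t$ is the list of coefficients of $f_t$. At *switching price* $\alpha>0$, a trajectory $x\in\mathcal X^T$ costs

$$J_T(x;\alpha)=\sum_{t=1}^T f_t(x_t)+\alpha\,\ell(x),\qquad \ell(x)=\sum_{t=1}^T\|x_t-x_{t-1}\|.$$

Let $V_T(\alpha)$ be the minimum cost, and let $L_T(\alpha)$ be the least path length of a minimizer. Thus $L_T$ is the smallest $L$ at which the constrained benchmark $OPT_L$ of [4] attains the unconstrained optimum.

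The function $V_T$ is concave, being a minimum of affine functions of $\alpha$. Its right derivative is the least active slope, which is $L_T$. Hence $L_T$ is nonincreasing in $\alpha$, and

$$V_T(\beta)-V_T(\alpha)=\int_\alpha^\beta L_T(s)\,ds. \tag{1}$$

### 3.2 Erasable Path Length

**Definition 1.** *The erasable path length of $f_1,\dots,f_T$ is*

$$\Delta_T(\alpha)=\sup\,\{L_T(\alpha)-L_{T'}(\alpha)\},$$

*where the supremum is over all $T'\ge T$ and all convex Lipschitz continuations $f_{T+1},\dots,f_{T'}$.*

So $L_T-\Delta_T$ is the best lower bound on future path lengths that can be guaranteed at time $T$. As a difference of nonincreasing functions, $\Delta_T$ is measurable.

### 3.3 Smoothness of the Norm

**Definition 2.** *The modulus of smoothness of the norm is*

$$\rho(\tau)=\max_{\|e\|=\|v\|=1}\frac{\|e+\tau v\|+\|e-\tau v\|}{2}-1 .$$

It measures the extra cost of drifting sideways while moving back and forth. It is convex with $0\le\rho(\tau)\le\tau$, so $\omega(\tau):=\rho(\tau)/\tau$ is nondecreasing and at most 1. We use two classical facts [10, Section 1.e]. There is an absolute constant $C_0$ such that every norm in dimension $m\ge2$ satisfies

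$$\rho(\tau)\ge\sqrt{1+\tau^2}-1,\qquad \rho(s\tau)\le C_0s^2\rho(\tau)\qquad(\tau>0,\ s\ge1). \tag{2}$$

For $m\ge2$, the $\ell_p$ norm with $1\le p\le2$ has $\rho(\tau)=(1+\tau^p)^{1/p}-1$, and $\ell_\infty$ has $\rho(\tau)=\tau$. Throughout, $c$ and $C$ are positive absolute constants, independent of the norm and the dimension.

## 4 BOUNDS ON ERASABLE PATH LENGTH

### 4.1 One Resource

**Theorem 1.** *If $m=1$, then $\Delta_T(\alpha)\le D$, and equality can hold. If $f_1,\dots,f_T$ are $\mu$-strongly convex, then also $\Delta_T(\alpha)\le2\alpha/\mu$.*

The proof is in Appendix A.2. In the CPU allocation experiment of [4], a decline in $L_T$ therefore cannot exceed the virtual machine's number of cores, however long the decline lasts.

### 4.2 Several Resources at the Worst Price

With a second resource, one coordinate can control the amplitude of an oscillation in another. A small change in the first can then cancel many moves. Strong convexity, always taken with respect to $\|\cdot\|$, limits this effect.

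**Theorem 2.** *Let $m\ge2$ and $\mu>0$, and define*

$$\Lambda_T=\sum_{n=1}^T\min\Big\{D,\ \frac{\alpha}{\mu}\,\rho(1/n)\Big\}.$$

*(i) Suppose $f_1,\dots,f_T$ are $\mu$-strongly convex. If $x$ is optimal for horizon $T$ and $x'$ is optimal for any continuation, then*

$$\sum_{t=1}^T\big\|(x_t-x_{t-1})-(x'_t-x'_{t-1})\big\|\le C\Lambda_T .$$

*In particular, $\Delta_T(\alpha)\le C\Lambda_T$.*

*(ii) Let $\mathcal X$ be the ball of radius $D/2$ about $x_0=0$. There are quadratic costs $f_1,\dots,f_{T+1}$ with $L_T(\alpha)\ge c\Lambda_T$ and $L_{T+1}(\alpha)=0$. Their Hessians satisfy $\mu\|z\|^2\le z^\top H_tz\le C'\mu\|z\|^2$, where $C'$ depends only on the norm.*

The proof is in Appendix A.3. In the Euclidean norm, $\sum_n\rho(1/n)$ converges. New data then change all past moves by a total of $O(\alpha/\mu)$, whatever the horizon and dimension. In $\ell_1$, where each resource pays for its own switching, the series is harmonic.

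Letting $\mu$ shrink settles the general convex case, where $\Delta_T\le DT$ is trivial.

**Corollary 3.** *For every norm with $m\ge2$ and all $\alpha,D,T$, some instance has unique optima with $L_T(\alpha)\ge cDT$ and $L_{T+1}(\alpha)=0$. Its Lipschitz constants are bounded independently of $T$.*

*Proof.* Apply Theorem 2(ii) with $\mu=\alpha\rho(1/T)/D$, so that $\Lambda_T=DT$. The zero trajectory is optimal and interior, so $\|\nabla f_t(0)\|_*\le2\alpha$. Since $\mu D\le\alpha$, all gradients on $\mathcal X$ have dual norm at most $(2+C')\alpha$. □

### 4.3 Several Resources at a Typical Price

The costs in Corollary 3 are tailored to $\alpha$. In practice the switching price is set by hardware, and demand has no reason to be tuned to it. We therefore fix the costs first and then draw the price. Define

$$\nu(S)=\min\{n\in\mathbb Z_{\ge1}:\ S\rho(1/n)\le n\}.$$

**Theorem 4.** *Let $m\ge2$ and let $\alpha$ be uniform on $[\alpha_0,2\alpha_0]$.*

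*(i) For all convex Lipschitz costs $f_1,\dots,f_T$,*

$$\big(\mathbb E\,\Delta_T(\alpha)^2\big)^{1/2}\le CD\,\nu\big(L_T(\alpha_0)/D\big)\le CD\,\nu(T).$$

*(ii) There are an action space of diameter at most $D$ and convex piecewise linear costs $f_1,\dots,f_{T+1}$, each $C\alpha_0$-Lipschitz in $\|\cdot\|$, such that*

$$\mathbb E\,\big(L_T(\alpha)-L_{T+1}(\alpha)\big)^+\ge cD\,\nu(T).$$

The proof is in Appendix A.4. With $L=L_T(\alpha_0)$, the upper bound is $O(D+\sqrt{DL})$ in every norm and $O(D+D^{2/3}L^{1/3})$ in the Euclidean norm. By the Paley–Zygmund inequality, the instance in (ii) loses order $D\nu(T)$ on a constant fraction of the prices.

The formula comes from a tradeoff. Jumping from one optimal trajectory to another can cost $\alpha D$. Crossing gradually, over a distance of order $Dn$, costs only $O(\alpha Dn\rho(1/n))$. If the future erases much more than $Dn$, then a much shorter trajectory is already nearly optimal today. A slight rise in price must then reduce $L_T$ substantially. This cannot happen at many prices, because $L_T$ is nonincreasing and nonnegative.

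### 4.4 Predicting the Path Length

**Table 1.** Worst-case erasable path length up to absolute constants, for $T\ge2$.

| Norm | Convex, worst price | Convex, random price | Strongly convex, worst price ($\alpha/\mu\le D$) |
|---|---|---|---|
| $m=1$ | $D$ | $D$ | $\alpha/\mu$ |
| $\ell_2$ | $DT$ | $DT^{1/3}$ | $\alpha/\mu$ |
| $\ell_p$, $1<p<2$ | $DT$ | $DT^{1/(p+1)}$ | $(\alpha/\mu)\min\{\frac1{p-1},\log T\}$ |
| $\ell_1,\ \ell_\infty$ | $DT$ | $DT^{1/2}$ | $(\alpha/\mu)\log T$ |

Table 1 shows what an operator can infer from an observed path length. With several resources and a worst-case price, even linear growth so far is compatible with a static optimum one timeslot later. At a random price the observation is reliable. By Markov's inequality, with probability at least $1-\eta$, all futures simultaneously satisfy

$$L_{T'}\ge L_T-CD\,\nu(T)/\sqrt\eta .$$

For small constant $\eta$, Theorem 4(ii) shows that the order of this margin cannot be reduced.

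## 5 CONCLUSION

The declines observed in [4] are the mildest case of an effect that becomes large once resources are coupled. We determined its size for every norm, both at the worst price and at a typical one. Our lower bounds are constructed instances, and their constants are not optimized. How closely real multi-resource traces approach them remains an empirical question.

## A PROOFS

### A.1 Preliminaries

Say that $u$ *norms* $d$ if $\|u\|_*\le1$ and $\langle u,d\rangle=\|d\|$. We also write $u(d)$ for $\langle u,d\rangle$. Let $d_t=x_t-x_{t-1}$. By the subdifferential sum rule, $x$ is optimal for horizon $T$ if and only if there are $u_t$ norming $d_t$ such that, with $u_{T+1}=0$,

$$\alpha(u_{t+1}-u_t)\in\partial(f_t+I_{\mathcal X})(x_t)\qquad(1\le t\le T). \tag{3}$$

Here $I_{\mathcal X}$ is the convex indicator function of $\mathcal X$.

In the upper bounds, $x$ is optimal for horizon $T$, and $x'$ consists of the first $T$ decisions of an optimum for horizon $T'$. Let $d'_t$ and $u'_t$ be the moves and dual vectors of the latter optimum. Put

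$$\delta_t=x_t-x'_t,\quad \lambda_t=u_t-u'_t,\quad a_t=\|d_t-d'_t\|,\quad b_t=\langle\lambda_t,\delta_t-\delta_{t-1}\rangle .$$

Choosing a shortest optimum for horizon $T'$ gives $L_T-L_{T'}\le\ell(x)-\ell(x')\le\sum_t a_t$. Also,

$$b_t=\big(\|d_t\|-\langle u'_t,d_t\rangle\big)+\big(\|d'_t\|-\langle u_t,d'_t\rangle\big), \tag{4}$$

and both terms are nonnegative.

Under strong convexity, (3) gives $\langle\lambda_{t+1}-\lambda_t,\delta_t\rangle\ge\frac\mu\alpha\|\delta_t\|^2$. Summing from $\delta_0=0$ yields

$$\langle\lambda_t,\delta_t\rangle\ge\sum_{j\le t}b_j+\frac\mu\alpha\sum_{j<t}\|\delta_j\|^2,\qquad \langle\lambda_{t+1},\delta_t\rangle\ge\sum_{j\le t}\Big(b_j+\frac\mu\alpha\|\delta_j\|^2\Big). \tag{5}$$

Since $\|\lambda_{t+1}\|_*\le2$, it follows that $\|\delta_t\|\le2\alpha/\mu$.

Both multidimensional lower bounds use the directions in which the norm is least smooth.

**Lemma 5.** *Let $m\ge2$ and $0<\tau\le1$. There are unit vectors $e,v$, unit dual vectors $\chi,\phi$, and numbers $A,B>0$ such that $u_\pm=A\phi\pm B\chi$ norms $\pm e+\tau v$, and*

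$$\chi(e)=\phi(v)=1,\qquad|\phi(e)|\le\tau,\qquad B+\tau A=1+\rho(\tau),\qquad A\ge\omega(\tau).$$

*Proof.* Take $e,v$ attaining $\rho(\tau)$ and $u_\pm$ norming $\pm e+\tau v$. Then

$$\tfrac12\langle u_+-u_-,e\rangle+\tfrac\tau2\langle u_++u_-,v\rangle=1+\rho(\tau).$$

With $u_\pm$ fixed, no other unit vectors make the left side larger, by the definition of $\rho$. So $e$ attains the dual norm $B$ of $(u_+-u_-)/2$, and $v$ attains the dual norm $A$ of $(u_++u_-)/2$. Since $A,B\le1$, we get $A\ge\omega(\tau)>0$ and $B>0$. Normalize these two dual vectors to obtain $\chi$ and $\phi$. Finally, $\langle u_++u_-,\pm e+\tau v\rangle\ge0$ gives $|\phi(e)|\le\tau$. □

### A.2 Theorem 1

*Proof.* First assume strong convexity. If $\delta_t>0$ and $t<T$, then (5) gives $\lambda_{t+1}>0$, and $b_{t+1}\ge0$ gives $\delta_{t+1}\ge\delta_t$. The case $\delta_t<0$ is symmetric. So $\delta$ is monotone, and $\sum_ta_t=\|\delta_T\|\le\min\{D,2\alpha/\mu\}$.

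For general costs, fix a continuation and add $\varepsilon x^2$ to $f_1,\dots,f_T$. Integrate the bound just proved over prices in $[\alpha,\alpha+h]$ using (1), and let $\varepsilon\to0$. This gives

$$(V_T-V_{T'})(\alpha+h)-(V_T-V_{T'})(\alpha)\le Dh.$$

Dividing by $h$ and letting $h\downarrow0$ proves $L_T-L_{T'}\le D$.

For equality, take $\mathcal X=[0,D]$, $x_0=0$, and $f_t=0$ for $t<T$. Let $f_T(x)=-2\alpha_0x$ and $f_{T+1}(x)=\alpha_0x$. For every $\alpha\in(\alpha_0,2\alpha_0)$ we have $L_T=D$. At horizon $T+1$ the operational cost is $-\alpha_0\big(x_T+(x_T-x_{T+1})\big)\ge-\alpha_0\ell(x)$, so $L_{T+1}=0$. □

### A.3 Theorem 2

Rescale lengths and costs so that $\alpha=\mu=1$. Write $\bar\rho(\tau)=\min\{D,\rho(\tau)\}$.

*Proof of (i).* Let $M_t=\max\{\|\delta_{t-1}\|,\|\delta_t\|\}$, so that $a_t/2\le M_t\le D$. Put $s_t=b_t+M_t^2/2$ and $S_t=\sum_{j\le t}s_j$. By (5),

$$S_t\le\|\lambda_t\|_*M_t+M_t^2/2,\qquad S_T\le2\|\delta_T\|\le4\min\{D,1\}. \tag{6}$$

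We claim that for $0<\tau\le1$,

$$S_t\ge4\omega(\tau)\bar\rho(\tau)\quad\Longrightarrow\quad a_t\le4s_t/\rho(\tau). \tag{7}$$

If $M_t\ge\rho(\tau)$, then $s_t\ge M_t^2/2\ge a_t\rho(\tau)/4$, as required. Otherwise $M_t\le\bar\rho(\tau)$, and (6) forces $\|\lambda_t\|_*\ge3\omega(\tau)$. By symmetry assume $\|d_t\|\ge\|d'_t\|$, so that $\|d_t\|\ge a_t/2$. Choose $z$ with $\|z\|=\tau\|d_t\|$ and $\langle\lambda_t,z\rangle\ge3\rho(\tau)\|d_t\|$. By the definition of $\rho$,

$$\langle u_t,d_t+z\rangle+\langle u'_t,d_t-z\rangle\le2(1+\rho(\tau))\|d_t\|.$$

Rearranging and using (4) gives $b_t\ge\rho(\tau)\|d_t\|\ge\rho(\tau)a_t/2$. This proves (7).

Let $K=\lfloor\log_2T\rfloor$, $\rho_k=\rho(2^{-k})$ and $\bar\rho_k=\bar\rho(2^{-k})$. The thresholds $\Psi_k=4\cdot2^k\rho_k\bar\rho_k$ are nonincreasing in $k$. Split $\sum_ta_t$ according to the value of $S_t$.

- Timeslots with $S_t\ge\Psi_0$ contribute at most $4S_T/\rho(1)\le C\bar\rho_0$, by (7), (6) and (2).
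- For $0\le k<K$, timeslots with $\Psi_{k+1}\le S_t<\Psi_k$ have $\sum s_t\le\Psi_k$. By (7) and (2), they contribute at most $4\Psi_k/\rho_{k+1}\le64C_02^k\bar\rho_k$.
- Timeslots with $S_t<\Psi_K$ have $\sum M_t^2\le2\Psi_K$. By Cauchy–Schwarz, they contribute at most $2\min\{TD,\sqrt{2T\Psi_K}\}\le8\cdot2^K\bar\rho_K$.

Since $\bar\rho$ is nondecreasing, $\sum_{k=0}^K2^k\bar\rho_k\le2\Lambda_T$. □

*Proof of (ii).* **Step 1: from multipliers to costs.** Call $\lambda$ *admissible* for a move $d$ if $\lambda=u-u'$, where $u$ norms $d$ and $\|u'\|_*\le1$. There are two useful cases.

- If $u$ norms $d$, $\|\psi\|_*\le1$ and $\theta\in[0,1]$, then $\theta(u+\psi)$ is admissible, with $u'=(1-\theta)u-\theta\psi$.
- Every $\lambda$ with $\|\lambda\|_*\le2$ is admissible for $d=0$.

Suppose we have a trajectory $x$ in $\mathcal X$, multipliers $\lambda_t=u_t-u'_t$ admissible for its moves, and a final multiplier with $\|\lambda_{T+1}\|_*\le1$. Suppose also that $\gamma_t=\lambda_{t+1}-\lambda_t$ satisfies

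$$\langle\gamma_t,x_t\rangle\ge2\|x_t\|^2,\qquad\|\gamma_t\|_*\le C\|x_t\|\qquad(1\le t\le T). \tag{8}$$

Set $u_{T+1}=0$, $u'_{T+1}=-\lambda_{T+1}$ and $u'_{T+2}=0$. Choose $\kappa$ with $\|\cdot\|\le\kappa\|\cdot\|_2$. Define $f_t(z)=\langle u'_{t+1}-u'_t,z\rangle+\frac12z^\top H_tz$, where $H_t$ is symmetric and

$$z^\top H_tz=\frac{\langle\gamma_t,z\rangle^2}{\langle\gamma_t,x_t\rangle}+2\kappa^2\Big\|z-\frac{\langle\gamma_t,z\rangle}{\langle\gamma_t,x_t\rangle}x_t\Big\|_2^2 .$$

If $x_t=0$ or $t=T+1$, use $H_t=\kappa^2I$ instead.

The triangle inequality and (8) give $\|z\|^2\le z^\top H_tz\le C'\|z\|^2$. For $t\le T$ we have $H_tx_t=\gamma_t$, so $\nabla f_t(x_t)=u_{t+1}-u_t$. For $t\le T+1$ we have $\nabla f_t(0)=u'_{t+1}-u'_t$. By (3), $x$ is the unique optimum for horizon $T$, and the zero trajectory is the unique optimum for horizon $T+1$. It remains to find a long trajectory satisfying (8).

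**Step 2: oscillations of growing size.** Let $N_k=81^k$ and $\tau_k=1/(32N_k)$. Take indices $1\le i\le j$ and weights $0<w_j\le\dots\le w_i$ with $w_k\le\omega(\tau_k)$. Within this step, set $w_{j+1}=0$ and $r_k=10^{-4}w_k/N_k$. We run phases $k=j,j-1,\dots,i$, starting from 0.

In phase $k$, drop the index and apply Lemma 5 at $\tau=\tau_k$. Inductively, the phase starts at a point $o$ with $\|o\|\le r/2$. Replacing $(v,\phi)$ by $(-v,-\phi)$ if necessary, assume $\phi(o)\ge0$. The phase visits

$$z_n=o+r(1+n/N)v+32r\,\mathbf 1\{n\text{ odd}\}\,e,\qquad n=0,\dots,N.$$

Since $32|\phi(e)|\le1/N$ and $N$ is odd,

$$r\le\phi(z_n)\le3r,\qquad r\le\|z_n\|\le35r,\qquad\|z_0\|\le3r/2,\qquad\|z_N\|\ge29r .$$

The next phase has $r_{k-1}\ge81r$, so the induction continues.

The entry move from $o$ to $z_0$ is $rv$, which $\phi$ norms. Give it the admissible multiplier $\frac14w_{k+1}(\phi+\psi)$, where $\psi$ norms $o$. For $n\ge1$, the move to $z_n$ is $32r(\pm e+\tau v)$. Give it the multiplier $w(1+n/N)\phi$. This is admissible because it equals $\theta(u_++u_-)$ with $\theta\le w/A\le1$. After the last phase, take $\lambda_{T+1}=\frac14w_i\psi$, where $\psi$ norms the final point.

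Consider the jump of the multiplier at each point.

- At $z_n$ with $0<n<N$, the jump is $(w/N)\phi$. Its pairing with $z_n$ is at least $wr/N$.
- At $z_0$, the jump has dual norm at most $3w$. Its pairing with $z_0$ is at least $wr-\frac w2\cdot\frac{3r}2=wr/4$.
- At $z_N$, the jump has dual norm at most $3w$. Its pairing with $z_N$ is at least $\frac{29}4wr-6wr\ge wr/4$.

Stay for $N$ timeslots at each of $z_0$ and $z_N$, spreading the jump evenly. The intermediate multipliers have dual norm at most 2, so they are admissible for the zero moves. Every timeslot of the phase now satisfies

$$\langle\gamma_t,x_t\rangle\ge\frac{wr}{4N}=2500r^2\ge2\|x_t\|^2,\qquad\|\gamma_t\|_*\le\frac{3w}N\le3\cdot10^4\|x_t\|,$$

which is (8).

Phase $k$ has length at least $16N_kr_k\ge cw_k$. All phases together use at most $4\cdot81^j$ timeslots. Any spare timeslots are spent at 0 at the beginning, with multiplier 0.

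**Step 3: choosing the weights.** Let $K$ be the largest positive integer with $4\cdot81^K\le T$, or 0 if there is none. Put $w_k=\bar\rho(\tau_k)/\tau_k$ for $1\le k\le K$. Then $35r_k\le D/2$, so every phase stays in $\mathcal X$. Grouping the terms of $\Lambda_T$ with $1/\tau_k\le n<1/\tau_{k+1}$ gives

$$\Lambda_T\le\min\{D,1\}/\tau_1+81\sum_{k=1}^Kw_k .$$

The indices with $\rho(\tau_k)<D$ form a final segment of $\{1,\dots,K\}$. On it, $w_k=\omega(\tau_k)$ is nonincreasing, so Step 2 applies to the whole segment. On the remaining indices, $w_k=D/\tau_k$ grows geometrically, and we apply Step 2 to the last one alone. One of these choices has length at least $c\sum_kw_k$.

For the remaining term, let $s=\min\{D,1\}/2$. Stay at 0 and then move to $x_T=se$, for any unit vector $e$. Take $\lambda_t=0$ for $t\le T$ and $\lambda_{T+1}=2s\chi$, where $\chi$ norms $e$. This satisfies (8) and has length $s$. (It also works for $m=1$, giving the last entry in the first row of Table 1.) The longest of the three trajectories has length at least $c\Lambda_T$. □

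### A.4 Theorem 4

*Proof of (i).* Let $n=\nu(L_T(\alpha_0)/D)$ and $K=18C_0\alpha_0Dn\rho(1/n)$.

**Step 1: a gradual crossing.** Fix $\alpha\in[\alpha_0,2\alpha_0]$ and a continuation. We construct $z\in\mathcal X^T$ with

$$J_T(z;\alpha)\le V_T(\alpha)+K,\qquad\ell(z)\le L_{T'}(\alpha)+10Dn. \tag{9}$$

Let $x'$ come from a shortest optimum for horizon $T'$. If $\sum_ta_t\le7Dn$, take $z=x$. Otherwise let $t_0$ be the last time with $Q:=\sum_{t\ge t_0}a_t>7Dn$. Since $a_t\le2D$, we have $Q\le9Dn$. Define

$$\theta_t=\sin^2\Big(\frac\pi{2Q}\sum_{t_0\le j\le t}a_j\Big),\qquad z_t=x'_t+\theta_t\delta_t,\qquad z'_t=x_t-\theta_t\delta_t .$$

Both trajectories are feasible, and convexity gives $f_t(z_t)+f_t(z'_t)\le f_t(x_t)+f_t(x'_t)$. Before $t_0$ they coincide with $x'$ and $x$.

For $t\ge t_0$, put

$$\bar\theta=\frac{\theta_t+\theta_{t-1}}2,\qquad\eta=\min\{\bar\theta,1-\bar\theta\},\qquad\xi=(\theta_t-\theta_{t-1})\frac{\delta_t+\delta_{t-1}}2 .$$

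The moves of $z$ and $z'$ are, respectively,

$$\bar\theta d_t+(1-\bar\theta)d'_t+\xi\qquad\text{and}\qquad(1-\bar\theta)d_t+\bar\theta d'_t-\xi . \tag{10}$$

Factoring $\theta_t-\theta_{t-1}$ as a difference of squared sines, and also of squared cosines, gives $\theta_t-\theta_{t-1}\le\pi\sqrt\eta\,a_t/Q$. Hence $\|\xi\|\le\sqrt\eta\,a_t/(2n)$.

Let $d$ be the longer of $d_t$ and $d'_t$, so that $\|d\|\ge a_t/2$. Split $\eta d+\xi$ and $\eta d-\xi$ off the two moves in (10), and apply the triangle inequality to the rest. If $\xi=0$, the two norms sum to at most $\|d_t\|+\|d'_t\|$. Otherwise they exceed this amount by at most

$$\|\eta d+\xi\|+\|\eta d-\xi\|-2\eta\|d\|\le2\|\xi\|\,\omega\Big(\frac{\|\xi\|}{\eta\|d\|}\Big)\le\eta a_t\,\rho\Big(\frac1{n\sqrt\eta}\Big)\le C_0a_t\rho(1/n).$$

The last step uses (2). Summing over $t$ gives

$$J_T(z;\alpha)+J_T(z';\alpha)\le J_T(x;\alpha)+J_T(x';\alpha)+K .$$

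Now $z'_T=x'_T$, and $x'$ is the prefix of an optimum, so $J_T(z';\alpha)\ge J_T(x';\alpha)$. This proves the first part of (9). By (10), $\ell(z)\le\ell(x')+Q+D$, which proves the second.

**Step 2: averaging over the price.** Write $L=L_T$ and $Y=(\Delta_T-10Dn)^+$, so that $0\le Y\le L$. For $r>0$, let

$$I_r=\{\alpha\in[\alpha_0,2\alpha_0]:\ L(\alpha)-Y(\alpha)<r<L(\alpha)\}.$$

If $\alpha\in I_r$, some continuation has $L_{T'}(\alpha)+10Dn<r$. Evaluating the trajectory in (9) at a price $\beta>\alpha$ gives $V_T(\beta)\le V_T(\alpha)+K+(\beta-\alpha)r$. By (1), this says $\int_\alpha^\beta(L-r)\le K$.

If $\beta$ also lies in $I_r$, the integrand is positive throughout $[\alpha,\beta]$, because $L$ is nonincreasing. Letting $\alpha$ and $\beta$ approach the infimum and supremum of $I_r$ gives $\int_{I_r}(L-r)\le K$.

Since $Y^2=2\int_{L-Y}^L(L-r)\,dr$, Tonelli's theorem yields

$$\mathbb EY^2\le\frac{2KL(\alpha_0)}{\alpha_0}=36C_0Dn\,\rho(1/n)L(\alpha_0)\le36C_0D^2n^2 .$$

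Finally, $\Delta_T\le Y+10Dn$, and $n\le\nu(T)$ because $L(\alpha_0)\le DT$. □

*Proof of (ii).* Rescale so that $\alpha_0=1$ and $D=5$, and let $\Gamma=10^5$. If $\nu(T)\le4\Gamma$, the example of Appendix A.2, placed on a segment, suffices.

Otherwise let $n=\nu(T)-1\ge4\Gamma$ and $\tau=1/n$. Abbreviate $\rho=\rho(\tau)$ and $\omega=n\rho$. By the definition of $\nu$, we have $T\rho>n$. We construct an instance whose optimal final position changes sides order $1/\rho$ times as the price varies.

**Step 1: coordinates.** Apply Lemma 5 and put $\tilde v=(v-\chi(v)e)/2$. Then $\|\tilde v\|\le1$, $\chi(\tilde v)=0$ and $\phi(\tilde v)\ge1/4$. Write $(p,q)$ for $pe+q\tilde v$. We claim that

$$\|(p,q)\|\ge\max\big\{|p|,\ (1-2\rho)|p|+\tfrac\omega4|q|\big\}, \tag{11}$$

$$\|(p,q)\|\le|p|+2\omega|q|\qquad\text{if }|p|\ge1,\ |q|\le\tau. \tag{12}$$

The first bound in (11) follows by applying $\chi$. For the second, let $\theta=\omega/A\le1$. Both vectors $(1-\theta)\chi+\theta(B\chi\pm A\phi)$ lie in the dual unit ball. Their coefficient on $\chi$ is at least $1-\theta\tau A=1-\rho$. Hence $\|z\|\ge(1-\rho)|\chi(z)|+\omega|\phi(z)|$. It remains to note that $|\phi(z)|\ge|q|/4-\tau|p|$ for $z=(p,q)$. This last inequality also shows that $|q|\le8\|z\|$.

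For (12), combine $\|(p,q)\|+\|(p,-q)\|\le2|p|+2\omega|q|$ with $\|(p,-q)\|\ge|p|$.

**Step 2: the instance.** Let $\mathcal X=\{(p,q):0\le p\le3,\ |q|\le1\}$ and $x_0=0$. Let $P=\lfloor1/(4\Gamma\rho)\rfloor$. Since $\rho\le1/n\le1/(4\Gamma)$, we have $P\ge1/(8\Gamma\rho)$.

There are $2P$ blocks of $2\Gamma n$ timeslots each, for a total of at most $n/\rho<T$. For block $j$, put

$$\alpha_j=2-8\rho j\in[1,2],\qquad\beta_j=\alpha_j+4\rho,\qquad\sigma_j=(-1)^j .$$

Its odd timeslots are *peaks*, with cost $-2\beta_j\min\{p,\,2+\sigma_jq\}$. Its even timeslots are *valleys*, with cost $5p$. We count $x_0$ as a valley. After the blocks, costs are zero until time $T$. Finally, $f_{T+1}=\varepsilon q$ with $\varepsilon=\omega/\Gamma$. All costs are convex and $C$-Lipschitz.

Fix $j$ and the price $\alpha=\alpha_j$. Every optimum has $p=0$ at valleys, since setting $p$ to zero saves $5p$ and adds at most $4p$ in switching cost. We restrict attention to such trajectories. Charge half of each peak's cost to each adjacent move. In block $i$, a move with peak $(p,q)$ and second-coordinate change $\dot q$ then costs

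$$\alpha\|(\pm p,\dot q)\|-\beta_i\min\{p,\,2+\sigma_iq\}.$$

For $i>j$ we have $\beta_i\le\alpha(1-2\rho)$. By (11), every move after block $j$ costs at least $\frac\omega4|\dot q|\ge\varepsilon|\dot q|$, while resting at $p=0$ is free. Let $W(q)$ be the least cost of reaching $(0,q)$ at the end of block $j$. It follows that

$$V_T(\alpha_j)=\min_qW(q),\qquad V_{T+1}(\alpha_j)=\min_q\,\{W(q)+\varepsilon q\}. \tag{13}$$

**Step 3: every minimizer in (13) has $\sigma_jq>1/2$.** Take a trajectory attaining either minimum. Within block $j$, call $h=1-\sigma_jq\in[0,2]$ the *depth* of a point. Define the *excess* $E$ of a move to be its cost plus $12\rho$. The two bounds in (11) give

$$E\ge4\rho\,h_{\rm peak},\qquad|\dot q|\le4E/\omega+48\tau, \tag{14}$$

where $h_{\rm peak}$ is the depth of the move's peak.

From a valley of depth $h$, consider the following competitor. It reduces the depth by $h/(2n)$ on each of the next $2n$ moves, or until the block ends, and afterwards keeps depth zero. At peaks it takes $p=3-h_{\rm peak}\ge1$. By (12), each of its first $2n$ moves has excess at most $6\rho h$. Its later moves have excess zero. The terminal term in (13) varies by at most $2\varepsilon$, so optimality gives

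$$\text{total excess remaining in the block after a valley of depth }h\ \le\ 12\omega h+2\varepsilon. \tag{15}$$

Applied to the valley preceding the block, (15) bounds the block's total excess by $25\omega$. So one of its first $\Gamma n$ moves has $E\le25\rho/\Gamma$. By (14), the valley of that move has depth at most

$$\frac{25}{4\Gamma}+\frac{100\tau}\Gamma+48\tau\le\frac{20}\Gamma .$$

Applying (15) to this valley, and using $E\ge0$, the last $\Gamma n$ moves have total excess at most $E^*=242\omega/\Gamma$.

Now consider the last $k=\lceil n/200\rceil\le n/199$ moves. By (14), one of their peaks has depth at most $E^*/(4\rho k)\le50E^*/\omega$. Also by (14), these moves change $q$ by at most $4E^*/\omega+48/199$ in total. The final depth is therefore at most

$$54\cdot242/\Gamma+48/199<1/2 .$$

**Step 4: integrating over the price.** Let $g=V_{T+1}-V_T$. For even $j$, the minimizer for horizon $T+1$ in (13) has $q>1/2$, so $g(\alpha_j)>\varepsilon/2$. For odd $j$, the minimizer for horizon $T$ has $q<-1/2$, so $g(\alpha_j)<-\varepsilon/2$. By (1), each odd $j$ satisfies

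$$\int_{\alpha_{j+1}}^{\alpha_j}(L_T-L_{T+1})\,d\alpha=g(\alpha_{j+1})-g(\alpha_j)>\varepsilon .$$

These $P$ intervals are disjoint subsets of $[1,2]$. Hence

$$\mathbb E\,(L_T-L_{T+1})^+\ge P\varepsilon\ge\frac{n}{8\Gamma^2}\ge cD\,\nu(T).\qquad\square$$
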